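# Switching Between Cruising and Following on a Ring Road: Role of the Impulse Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automated vehicles alternate between holding a set speed and following the vehicle ahead, but the two controllers are usually certified separately. We determine when the switched system settles on the triangular fundamental diagram of a ring road. The vehicles have linear, delay-free and unsaturated control laws, and each applies the smaller of its two commands. The following law is strictly $\mathcal L_2$ string stable. A cruise law is called compatible if the pair satisfies the circle criterion. We show that identical vehicles converge from every initial state, on every ring and with every compatible cruise law, if and only if the impulse response of the following law is nonnegative. If it changes sign, then for any number of vehicles greater than two, one compatible dynamic cruise law sustains a periodic wave below the critical density, and another makes the capacity equilibrium unstable. A suitably matched cruise law always restores convergence. For nonnegative impulse responses and compatible laws, we also prove string stability through all switches and an approximation of the transient by Newell's model, both uniformly in the number of vehicles. Under the same conditions, convergence persists when a coordinator assigns different headways and set speeds to vehicles with a common cruise law.

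## I. Introduction

A ring road is the simplest setting in which a speed limit and a safe headway compete for a fixed amount of space. Pooladsanj, Savla and Ioannou [1] studied this competition for vehicles with a cruise mode and a constant time headway mode. They showed that the equilibria form the triangular fundamental diagram. Their stability argument treats the modes separately and then identifies the possible steady states. This leaves open whether a ring must reach a steady state at all. A switch by one vehicle may trigger a switch by its follower, and the disturbance may circulate forever.

For vehicles that remain in the following mode, two standard tests are available [2]. Let $G$ be the transfer function between consecutive speeds and $g$ its impulse response. The $\mathcal L_2$ test is $|G(j\omega)|\le1$. The stronger $\mathcal L_\infty$ test is $g\ge0$, which has also been used for collision avoidance [3], [4]. Nonlinear guarantees are known for specially constructed controllers, on a ring [5] and on an open road [6]. The choice of the switching threshold is studied in [7]. The capped ring models of [8] and the macroscopic limit of [9] concern first-order dynamics with a comparison principle. Switching between two given higher-order controllers generally has no such principle.

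For a single loop, selector controls are classically analyzed by the circle criterion [10], [11]. We ask what must be added to this criterion when many such loops are closed around a ring. The contributions are as follows.

1. Among strictly $\mathcal L_2$ string stable following laws, $g\ge0$ is necessary and sufficient for global convergence with every compatible cruise law. The $\mathcal L_2$ test alone guarantees that some compatible cruise law works.
2. For compatible laws with $g\ge0$, switching preserves $\mathcal L_p$ string stability for all $p$. The trajectories stay within $O(\sqrt t\log t)$ of those of Newell's model [12], with a constant independent of the number of vehicles.
3. Under the same conditions, global convergence holds for unequal following laws and set speeds with a common cruise law. With vehicle-to-vehicle (V2V) communication, a coordinator can therefore impose a configuration by a single broadcast.

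We are not aware of an earlier exact condition of this kind. The use of a nonnegative kernel against a monotone nonlinearity goes back to Zames and Falb [13]. Periodic counterexamples to linear stability tests also have a long history [14], [15]. Our necessity proof has to produce one for every sign-changing $g$, with the nonlinearity fixed.

Section II formulates the problem. Sections III and IV treat the ring without and with coordination. Section V examines the gains of [1], and Section VI concludes. The proofs are in the appendices.

## II. Problem Formulation

### A. Basic Notations

There are $n\ge2$ vehicles of length $L$ on a ring of perimeter $P$. Vehicle $i$ has position $x_i$, speed $v_i$ and gap $y_i=x_{i+1}-x_i-L$, with $x_{i+n}=x_i+P$. The free flow speed is $V_f$ and the standstill distance is $S_0$. The symbol $s$ denotes both $d/dt$ and the Laplace variable, and $x^\pm=\max\{\pm x,0\}$.

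### B. Vehicle Model

We take
$$x_i^{(m)}=u_i,\qquad m\ge2 .$$
The feedback linearized model of [1] has $m=3$. Its controllers with integral action correspond to $m=4$ after one differentiation.

### C. Modes of Operation

A **following law** is a command
$$u_i^f=N(s)x_{i+1}-(F(s)-s^m)x_i-F(0)(L+S_0).\tag{1}$$
Here $F$ is a real monic Hurwitz polynomial of degree $m$, and $N$ is a real polynomial of lower degree with $N(0)=F(0)$. With $G=N/F$, we assume throughout that
$$h:=-G'(0)>0,\qquad |G(j\omega)|<1\quad\text{for }\omega\ne0.\tag{2}$$
The constant $h$ is the time headway. The impulse response $g$ of $G$ satisfies $\int g=1$ and $\int tg=h$.

A **cruise law** is a command
$$u_i^c=-(D(s)-s^{m-1})(v_i-V_f).\tag{3}$$
Here $D$ is a real rational function with all poles and zeros in the open left half-plane, and $D(s)/s^{m-1}\to1$ as $s\to\infty$. In particular $D(0)>0$. A polynomial $D$ is a static feedback. Otherwise, the strictly proper part of $D$ is a minimally realized filter that runs in both modes.

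The two laws are **compatible** if
$$\inf_{\omega\neq0}\operatorname{Re}R(j\omega)>0,\qquad R(s):=\frac{F(s)}{sD(s)}.\tag{4}$$

Each vehicle applies the more cautious command,
$$u_i=\min\{u_i^c,u_i^f\}.\tag{5}$$
The closed loop is globally Lipschitz, so its solutions are unique and exist for all time.

**Remark 1.** Without integral action, the gains of [1] give
$$u_i^f-u_i^c=C_p(y_i-S_0-hv_i)+C_v(v_{i+1}-V_f).$$
A vehicle at speed $V_f$ that approaches a slower one therefore switches at the threshold of [1], with $r=C_v/C_p$. Rule (5) replaces the supervisor of [1]. We do not model its reference filters, gain ramps or acceleration limiter.

**Remark 2.** Condition (4) is the circle criterion for the selector. Together with (2), it also excludes instability of any fixed blend $\lambda u_i^f+(1-\lambda)u_i^c$, $0\le\lambda\le1$, through a nonzero characteristic root. Such a root with $\operatorname{Re}s\ge0$ would satisfy
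$$\lambda(1-\zeta G(s))+(1-\lambda)/R(s)=0,\qquad \zeta^n=1,$$
whereas $1-\zeta G$ and $1/R$ both have positive real part there.

An **equilibrium** is a motion with constant gaps, speeds and filter states. By (5), its speed $v^*$ satisfies $\min\{V_f-v^*,\,y_i-S_0-hv^*\}=0$ for all $i$. Hence
$$v^*=\min\Big\{V_f,\ \frac1h\Big(\frac Pn-L-S_0\Big)\Big\},\tag{6}$$
which is the triangular fundamental diagram. Put $\ell=L+S_0+hV_f$, so that the critical number of vehicles is $n_c=P/\ell$. For $n\ge n_c$ all equilibrium gaps are equal. For $n<n_c$, any gaps $y_i\ge S_0+hV_f$ that fill the ring are possible.

The ring is **globally convergent** if every solution converges to an equilibrium, up to a common translation of the positions.

## III. Vehicles on a Ring Road Without Coordination

In this section all vehicles are identical.

### A. Convergence

**Theorem 1.** *Fix a following law satisfying (2), and let the vehicles use (5).*

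*(i) If $g\ge0$, the ring is globally convergent for every compatible cruise law, every $n$ and every $P$.*

*(ii) If $g$ takes a negative value, the following hold for each $n\ge3$.*

- *(a) There is a compatible cruise law such that, for every $P>n\ell$, the ring has a nonconstant periodic traveling wave with mean speed $V_f-(P/n-\ell)/h<V_f$. Its amplitude is proportional to $P-n\ell$.*
- *(b) There is a compatible cruise law for which the equilibrium at $P=n\ell$ is unstable. Arbitrarily close to it start solutions whose gap oscillations grow exponentially, so that a gap eventually vanishes.*

*(iii) Whatever the sign of $g$, the matched cruise law $D=F/(s+\kappa)$, $\kappa>0$, is compatible and makes the ring globally convergent for every $n$ and $P$.*

*Proof.* See Appendix B.

**Remark 3.** Since $\int g=1$, the condition $g\ge0$ is the same as $\|g\|_1\le1$. Theorem 1 therefore gives the two classical tests different roles. Under the $\mathcal L_2$ test, a cruise law can be designed to fit the following law. The $\mathcal L_\infty$ test is exactly what allows the cruise law to be chosen freely subject to (4).

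**Remark 4.** For $P$ slightly above $n\ell$, the wave in (ii)(a) has positive gaps and speeds and small accelerations. It loses flow permanently, although the road has room for free flow and the linear tests of Remark 2 are passed. The cruise laws in (ii) are dynamic and may have high order. We do not claim that the wave is attracting.

**Remark 5.** Convergence from arbitrary states does not imply collision avoidance. The following case is safe for every $n$. Suppose that $g\ge0$, that $F$ has only real roots, and that $D=F/(s+\kappa)$ with $F(-\kappa)=0$. If the vehicles start at rest with $y_i\ge S_0$, then $y_i\ge S_0$ and $0\le v_i\le V_f$ for all time. This is proved at the end of Appendix B.

### B. Transient Behavior

Let $\Delta_i$ be the sum of $|y_i(0)-S_0-hV_f|$ and the norms of the initial deviations of vehicles $i$ and $i+1$ from steady cruising. These deviations consist of $v-V_f$, the derivatives $x^{(2)},\dots,x^{(m-1)}$, and the filter state. Put $\Delta=\max_i\Delta_i$.

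**Theorem 2.** *Suppose that $g\ge0$ and the cruise law is compatible. There is a constant $C$, depending only on the two laws, with the following properties.*

*(i) For all $p\in[1,\infty]$, $T>0$ and $\bar v\in\mathbb R$,*
$$\|v_i-\bar v\|_{\mathcal L_p[0,T]}\le\|v_{i+1}-\bar v\|_{\mathcal L_p[0,T]}+C(\Delta_i+|V_f-\bar v|).$$

*(ii) For all $t\ge0$, with $k$ ranging over integers,*
$$\Big|x_i(t)-\min_{0\le k\le t/h}\big\{x_{i+k}(0)-k(L+S_0)+V_f(t-kh)\big\}\Big|\le C\Delta\sqrt{1+t}\,\log(2+t).$$

*Proof.* See Appendix C.

**Remark 6.** The minimum in (ii) is Newell's trajectory, the vehicle form of kinematic wave theory for the triangular diagram [12], [16]. A wave needs a time of order $n$ to circle the ring. For bounded $\Delta$, the error over that time is $O(\sqrt n\log n)$, on a road whose length is of order $n$. Thus the diagram describes the macroscopic transient as well as the steady state.

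### C. V2V Communication

For $m=3$, communicating the lead acceleration permits $\deg N=2$. This freedom can keep $g$ nonnegative at short headways. For any polynomial cruise law $D$ and any $h>0$, take
$$F=(s+1/h)D,\qquad N=D/h.\tag{7}$$
Then $G=1/(1+hs)$, the familiar transfer function of cooperative cruise control [17], and $R=1+1/(hs)$. Theorems 1(i) and 2 apply. In the delay-free model, the capacity $V_f/\ell$ gained by shortening the headway is therefore reached from every initial state when $n=n_c$.

## IV. Coordination of Vehicles on a Ring Road

A coordinator now assigns to vehicle $i$ a set speed $V_i$, which replaces $V_f$ in (3), and a following law $(F_i,N_i)$ with headway $h_i$ and impulse response $g_i$. The function $D$ is common to all vehicles.

**Theorem 3.** *Suppose that every $g_i$ is nonnegative and every following law is compatible with $D$. Then the ring is globally convergent. All speeds converge to*
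$$v^*=\min\Big\{\min_iV_i,\ \frac{P-n(L+S_0)}{\sum_ih_i}\Big\}.$$
*The limit of $y_i$ is at least $S_0+h_iv^*$, with equality whenever $V_i>v^*$.*

*Proof.* See Appendix D.

**Remark 7.** Let $y_i^d>S_0$ be any target gaps with sum $P-nL$. Broadcast $V_i=V_f$ and $h_i=(y_i^d-S_0)/V_f$, and let the vehicles use (7). Then $v^*=V_f$ and $\lim y_i\ge y_i^d$. Since the sums agree, $y_i\to y_i^d$ from every initial state. In particular, the three families of configurations in [1] can be reached without a staged formation protocol.

## V. Numerical Example

The gains of [1] are $K_a=-9$, $C_p=2$, $C_v=6$, $C_q=0.01$, $C_s=0.03$ and $h=1.5$.

### A. With Integral Action

Here $m=4$ and
$$F=s^4+9s^3+9s^2+2.045s+0.01,\quad N=(3s+1)(2s+0.01),\quad D=s^3+9s^2+6s+0.03 .$$
At $s=0,-0.005,-1/3,-1,-\infty$, the signs of $F$ alternate. So $F$ has four negative roots, with $p_1>-0.005$ and $p_2>-1/3$. Hence
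$$G=6\,\frac{s+0.005}{s-p_1}\,\frac{s+1/3}{s-p_2}\,\frac1{(s-p_3)(s-p_4)}$$
is a product of factors with nonnegative impulse responses. Moreover,
$$|D(j\omega)|^2\operatorname{Re}R(j\omega)=\omega^6+66\omega^4+35.335\,\omega^2+0.00135 .$$
Thus (4) holds, and these gains give global convergence on every ring under (5).

### B. Without Integral Action

Set $C_q=C_s=0$ and let $0<h<2$ vary. Then $F=s^3+9s^2+(6+2h)s+2$ and $N=6s+2$, and
$$|F(j\omega)|^2-|N(j\omega)|^2=\omega^2\big[\omega^4+(69-4h)\omega^2+(6+2h)^2-72\big].$$
So (2) holds exactly when $h\ge3\sqrt2-3\approx1.243$.

Next, $F(-1/3)=26/27-2h/3$ and $F(-1)>0$. For $h\ge13/9$, the preceding factorization argument gives $g\ge0$. For $h<13/9$, $F$ has no root in $[-1/3,\infty)$. A nonnegative $g$ has a real dominant pole, so it would give $G(-1/3)=\int g\,e^{t/3}dt>0$. This contradicts $N(-1/3)=0$.

Consequently, in this range every compatible cruise law works if and only if $h\ge13/9\approx1.444$ s. Between the two thresholds the matched law works and some compatible laws fail.

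## VI. Conclusion

For linear laws under minimum selection, a nonnegative impulse response is the exact condition under which a string stable following law gives global convergence with every compatible cruise law. The same condition controls the transient and allows coordination by one broadcast. Actuator limits and delays remain to be included. It would also be useful to know the smallest order of a destabilizing compatible cruise law.

## Appendix A: Preliminaries

We allow the heterogeneous setting of Section IV. The letters $c$ and $C$ denote positive constants that may change from line to line.

A vehicle and its cruise filter form a controllable system. We can therefore extend each solution to negative times so that, for $t\le-1$, we have $x_i(t)=x_i(0)+V_it$ and the filter state is zero. The input on $[-1,0]$ is bounded by a constant times the initial deviation from cruising. Rule (5) is not imposed for $t<0$. Stable transfer functions now act by convolution over the whole past, and they commute.

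Let $\bar D=D/D(0)$ and define
$$w_i=\bar D(V_i-v_i),\qquad \xi_i=\bar D(G_ix_{i+1}-x_i-L-S_0),\qquad q_i=\frac{F_i}{D}\,\xi_i .$$
By (1) and (3), $D(0)w_i=u_i^c-u_i$ and $D(0)q_i=u_i^f-u_i$. Hence (5) is equivalent to
$$\min\{q_i,w_i\}=0\qquad(t\ge0).\tag{8}$$
Differentiating $\xi_i$ gives
$$\dot\xi_i=G_i(V_{i+1}-w_{i+1})-(V_i-w_i).\tag{9}$$
For identical vehicles this reads $\dot\xi_i=w_i-Gw_{i+1}$.

Drop the index and write
$$R=\frac\kappa s+1+E(sI-A)^{-1}B,$$
where $\kappa=F(0)/D(0)>0$ and $A$ is Hurwitz. Then
$$\dot z=Az+B\dot\xi,\qquad q=\kappa\xi+Ez+\dot\xi .\tag{10}$$
By (4), the real part of $R-\kappa/s$ is bounded below by a positive constant on the imaginary axis. The strict Kalman–Yakubovich–Popov lemma [18] gives $Q>0$ and $\epsilon>0$ such that
$$2z^TQ(Az+Bd)\le d(Ez+d)-\epsilon(|z|^2+d^2)\quad\text{for all }z,d.\tag{11}$$
Put $U=(\kappa\xi^2/2+z^TQz)^{1/2}$.

**Lemma 1.** *Let $\nu\ge0$, and suppose that for $t\ge0$ we have $\dot\xi\le\nu$ whenever $q>0$. Then, almost everywhere,*
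$$\dot U\le-c|\dot\xi|-cU\,\mathbf 1_{\{q=0\}}+C\nu.\tag{12}$$
*In particular, with norms taken over $[0,\infty)$,*
$$\sup U+\|\dot\xi\|_1+\|z\|_1\le C(U(0)+\|\nu\|_1).$$

*Proof.* Write $d=\dot\xi$. By (10) and (11),
$$2U\dot U\le qd-\epsilon(|z|^2+d^2),\qquad U\le C(q+|z|+|d|).$$
Where $U>0$ there are three cases.

- If $q=0$, then $2U\dot U\le-cU(U+|d|)$.
- If $q>0$ and $d\le0$, then $2U\dot U\le-q|d|-\epsilon(|z|^2+d^2)\le-cU|d|$.
- If $q>0$ and $0<d\le\nu$, we use $z^TQAz\le0$, which follows from (11). It gives $\dot U\le Cd\le-cd+(C+c)\nu$.

Almost everywhere on $\{U=0\}$, both $\dot U$ and $\dot\xi$ vanish. This proves (12). The last estimate follows by integration and the stability of $A$. ∎

**Lemma 2.** *If each $q_i$ is the sum of a convergent function and an integrable function, the solution converges to an equilibrium.*

*Proof.* The positions solve
$$F_ix_i-N_ix_{i+1}=-F_i(0)(L+S_0)-D(0)q_i .$$
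The characteristic polynomial of this linear system is $\prod F_i-\prod N_i$. By (2) and the maximum principle, its only root in the closed right half-plane is $0$. This root is simple because $\sum h_i>0$, and it corresponds to a common translation.

Modulo translations the system is therefore exponentially stable, so its state converges to a motion with constant gaps and a common constant speed. The filter states and both commands then converge. The limit of $u_i$ is zero because $x_i^{(m-1)}$ converges. Hence the limit is an equilibrium of (5). ∎

## Appendix B: Proof of Theorem 1

### Part (i)

When $q_i>0$, (8) and (9) give $\dot\xi_i=-Gw_{i+1}$. So Lemma 1 applies with $\nu_i=(Gw_{i+1})^-$. We have $g\ge0$, and $w_{i+1}$ can be negative only on $[-1,0]$. Thus
$$\nu_i(t)\le C\Delta_ie^{-ct},\qquad \sup U_i+\|\dot\xi_i\|_1+\|z_i\|_1\le C\Delta_i.\tag{13}$$
Hence $\xi_i$ converges, and (10) and Lemma 2 finish the proof.

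### Part (ii)

We first construct a wave profile and then a cruise law that sustains it. For a period $\Theta$, let $\omega=2\pi/\Theta$, denote Fourier coefficients by hats, and put
$$(\mathcal M\psi)(t)=\psi(t)-(G\psi)(t+\Theta/n).$$

**Lemma 3.** *Suppose that $g$ takes a negative value and $n\ge3$. There are $\Theta$ and a real trigonometric polynomial $\psi=\sum_{1\le|k|\le k_0}\hat\psi_ke^{jk\omega t}$, with all $\operatorname{Re}\hat\psi_k>0$, such that $\mathcal M\psi$ attains its minimum only on $\Theta\mathbb Z$.*

*Proof.* Let $I=\int g^->0$, so that $\int g^+=1+I$. Approximate minus the indicator of $\{t:g(-t)>0\}$ by $f\in C_c^\infty$ with $-1\le f\le0$. We can thus arrange that $\min Gf<-\max\{1,I\}$. Translate $f$ so that this minimum is attained at $0$, and write $\check f(t)=f(-t)$. Each of the functions
$$-f,\qquad \check f,\qquad -G\check f,\qquad -f-G\check f\tag{14}$$
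is at least $-\max\{1,I\}$. So each has infimum strictly greater than $Gf(0)$.

Fix an odd $\beta\in C_c^\infty$ with $\beta'(0)=1$. Subtract from $f$ a small positive multiple of $F(s)N(-s)(\beta*\check\beta)$. This subtracts from $Gf$ the same multiple of the autocorrelation of $N(s)\beta$, which has a unique and nondegenerate maximum at $0$. Now $Gf$ has a unique and nondegenerate global minimum at $0$, and the strict comparison with (14) persists.

Let $\psi^0$ be the $\Theta$-periodization of the odd function $-f(t-\Theta/n)+\check f(t+\Theta/n)$. Then $\mathcal M\psi^0$ is the periodization of
$$Gf(t)-f(t-\Theta/n)+\check f(t+\Theta/n)-G\check f(t+2\Theta/n).$$
The four pulses decay exponentially, as do their derivatives. Their centers are at least $\Theta/n$ apart modulo $\Theta$, except that the second and fourth coincide when $n=3$. The last function in (14) covers that case. As $\Theta\to\infty$, $\mathcal M\psi^0$ therefore tends to $Gf$ in $C^2$ near $0$. Outside any fixed neighborhood of $\Theta\mathbb Z$, it exceeds $Gf(0)$ by a fixed margin for large $\Theta$.

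Let $\beta^{\rm per}$ be the periodization of $\beta$. The function $\mathcal M\beta^{\rm per}$ stays bounded in $C^2$, and its derivative at $0$ tends to $1$. Adding an $o(1)$ multiple of $\beta^{\rm per}$ to $\psi^0$ gives a smooth odd $\psi^1$ with $(\mathcal M\psi^1)'(0)=0$. For large $\Theta$, which we now fix, $\mathcal M\psi^1$ has a nondegenerate global minimum at $0$, unique modulo $\Theta$.

This property persists under $C^2$-small changes that keep the derivative at $0$ equal to zero. Replace $\psi^1$ by a Fourier partial sum of large degree $k_0$, and add a small positive multiple of $\sum_{k=1}^{k_0}\cos k\omega t$. Restore the zero derivative by a small multiple of one fixed sine harmonic. A suitable harmonic exists because $(\mathcal M\beta^{\rm per})'(0)\ne0$. Only the cosines contribute to $\operatorname{Re}\hat\psi_k$. ∎

**Step 1: an approximate profile.** Let $\sigma=\mathcal M\psi-(\mathcal M\psi)(0)-\delta$. As $\delta\downarrow0$, the pulse $\sigma^-$ concentrates on $\Theta\mathbb Z$. So each of its Fourier coefficients, divided by its mean, tends to $1$.

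For a real periodic $\eta$, put
$$w=(\sigma+\eta)^-,\qquad q=(\sigma+\eta)^+.$$
Fix $\delta>0$ small and then $r>0$ small. For all $\|\eta\|_2\le r$, the numbers $\hat w_0$, $\hat q_0$ and $\operatorname{Re}(\hat\psi_k\overline{\hat w_k})$, $1\le|k|\le k_0$, are then bounded below by a positive constant.

We take $\gamma=0$ in case (a), and $\gamma>0$ small in case (b). Put
$$s_k=\gamma+jk\omega,\qquad \mu_k=1-G(s_k)e^{2\pi jk/n}.$$
We seek $\eta$ and $R$ such that
$$\hat q_k=R(s_k)\mu_k\hat w_k\qquad\text{whenever }s_k\ne0.\tag{15}$$

**Step 2: interpolation data.** In cases (a) and (b) respectively, define
$$\kappa=\frac{\hat q_0}{2h\hat w_0},\qquad\qquad \kappa=\frac{\gamma}{1-G(\gamma)}\,\frac{\hat q_0}{\hat w_0}-\gamma .$$
Let $Z_0=1$ and
$$Z_k=\frac{1+\hat\sigma_k/\hat w_k}{\mu_k}-\frac{\kappa}{s_k}\qquad(k\ne0),$$
where $\hat\sigma_k/\hat w_k$ means $0$ for $|k|>k_0$.

At $\gamma=0$ we have $\hat\sigma_k=\mu_k\hat\psi_k$ and $\sup_{k\ne0}|1-\mu_k|<1$. Hence $\operatorname{Re}Z_k\ge\operatorname{Re}(1/\mu_k)\ge1/2$. The function $G$ is uniformly continuous on the closed right half-plane, and $\gamma/(1-G(\gamma))\to1/h$. So, uniformly in $\eta$, $k$ and small $\gamma$, the number $\kappa$ lies in a compact subset of $(0,\infty)$, and $Z_k$ lies in a compact subset of the open right half-plane. Thus
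$$p_k:=\frac{Z_k-1}{Z_k+1}\quad\text{satisfies}\quad|p_k|\le \bar p<1 .$$

**Step 3: the cruise law.** For $k_1\ge k_0$ and small $\varepsilon>0$, with $\gamma=\varepsilon^2$ in case (b), let
$$X(s)=\sum_{|k|\le k_1}\frac{\alpha_k\,\varepsilon}{s-jk\omega+\varepsilon}.$$
Determine the $\alpha_k$ by $X(s_k)=p_k$ for $|k|\le k_1$. For fixed $k_1$, the matrix of this system differs from the identity by $O(\varepsilon)$. Hence $\alpha_k=p_k+O(\varepsilon)$, continuously and uniformly in $\eta$. By uniqueness, $\alpha_{-k}=\overline{\alpha_k}$, so $X$ is real rational.

At each point of the closed right half-plane, the $k$th term is at most $|\alpha_k|$ in modulus, and all terms but one are $O(\varepsilon)$. So $|X|\le(1+\bar p)/2$ there for small $\varepsilon$. Define
$$R=\frac\kappa s+\frac{1+X}{1-X},\qquad D=\frac F{sR}.$$
The real part of $R$ is bounded below by a positive constant on the closed right half-plane with $0$ removed. The function $sR$ has no pole or zero in the closed right half-plane, and $R(\infty)=1$. Therefore $D$ is a compatible cruise law.

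**Step 4: the exact profile.** Let $\mathcal B$ be the set of real $\eta$ with $\|\eta\|_2\le r$ and $\hat\eta_k=0$ for $|k|\le k_1$. Since $q-w=\sigma+\eta$, the construction gives (15) for $|k|\le k_1$ and every $\eta\in\mathcal B$. The remaining equations say that $\eta$ is a fixed point of
$$\mathcal T\eta=\sum_{|k|>k_1}\big(R(s_k)\mu_k-1\big)\hat w_k\,e^{jk\omega t}.$$
For $|k|>k_1$ we have $|X(s_k)|\le C_{k_1}\varepsilon/|k|$ and $|G(s_k)|\le C/|k|$. Hence
$$|R(s_k)\mu_k-1|\le\frac{C+C_{k_1}\varepsilon}{|k|},$$
with $C$ independent of $k_1$ and $\eta$. Also $\|w\|_2\le\|\sigma\|_2+r$.

Choose $k_1$ large and then $\varepsilon$ small. Then $\mathcal T$ maps $\mathcal B$ continuously into itself. Its image is bounded in $H^1$, and so is relatively compact in $\mathcal L_2$. Schauder's theorem gives a fixed point. Fix it, together with the corresponding $D$. The functions $w$ and $q$ belong to $H^1$, so their Fourier series converge absolutely.

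**Step 5: the trajectories.** For $\lambda>0$ let
$$x_i(t)=\bar vt+\frac{iP}n-\lambda\sum_{s_k\ne0}\frac{\hat w_k}{s_k\bar D(s_k)}\,e^{s_kt+2\pi jki/n},$$
with the filter states generated by this motion over the whole past. These functions are of class $C^m$.

In case (a), take $\lambda=(P/n-\ell)/(h\hat w_0)$ and $\bar v=V_f-\lambda\hat w_0$. The mean of $q_i$ is then
$$\kappa(P/n-L-S_0-h\bar v)=2\kappa h\lambda\hat w_0=\lambda\hat q_0 .$$
In case (b), take $P=n\ell$, $\bar v=V_f$ and any $\lambda$. In both cases, (15) gives
$$w_i(t)=\lambda e^{\gamma t}w(t+i\Theta/n),\qquad q_i(t)=\lambda e^{\gamma t}q(t+i\Theta/n).$$
Thus (8) holds, and these trajectories solve the closed loop.

The deviation $y_i-(P/n-L)$ is $\lambda e^{\gamma t}$ times a periodic function of mean zero. That function is nonzero because $\hat w_1\ne0$. This proves (a). Letting $\lambda\downarrow0$ proves (b).

### Part (iii)

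Here $R=1+\kappa/s$, so (4) holds and $q_i=\dot\xi_i+\kappa\xi_i$. By (8) and (9), for $t\ge t_0\ge0$,
$$w_i=(Gw_{i+1}-\kappa\xi_i)^+\le|Gw_{i+1}|+\kappa\xi_i^-,\qquad \xi_i^-(t)\le\xi_i^-(t_0)e^{-\kappa(t-t_0)}.\tag{16}$$
Summing (9) and integrating gives
$$\sum_i\xi_i-\frac{1-G}{s}\sum_iw_i=P-n\ell,\tag{17}$$
where $(1-G)/s$ is stable with static gain $h$.

Let $\chi_i$ be the state of a minimal realization of $G$ driven by $w_i$. By spectral factorization and the bounded real lemma [19], there are a stable proper $H$ with $|H|^2=1-|G|^2$ on the imaginary axis, and a positive definite quadratic form $W$, such that
$$\frac d{dt}W(\chi_i)=w_i^2-(Gw_i)^2-(Hw_i)^2 .$$
By (16), the sum $\mathcal W=\sum_iW(\chi_i)$ satisfies
$$\dot{\mathcal W}+\sum_i(Hw_i)^2\le Ce^{-\kappa t}(1+\mathcal W),$$
where $C$ may depend on the solution. So $\chi$ and $w$ are bounded, and $Hw_i\in\mathcal L_2$. By (16) and (17), $\xi$ is bounded too. Hence $w$ is Lipschitz on $[0,\infty)$, and Barbalat's lemma gives $Hw_i\to0$.

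Consider any locally uniform limit of time translates of the solution, along times tending to infinity. Each limiting $w_i$ is bounded on $\mathbb R$ and annihilated by $H$. By (2), the only imaginary zero of $H$ is $0$, so $w_i$ is constant. By (16), $w_i\le w_{i+1}$, so all these constants equal some $\bar w$. Then $\xi$ is constant, and
$$\min\{\bar w,\xi_i\}=0,\qquad \sum_i\xi_i-nh\bar w=P-n\ell .$$

If $P\le n\ell$, these equations have only one solution, so $(\chi,\xi)$ converges.

If $P>n\ell$, they force $\bar w=0$, so $\chi\to0$. After relabeling, some limit point has $\xi_n=2\theta>0$. Choose a large $t_0$ such that $\xi_n(t_0)>3\theta/2$, such that $|Gw_1|<\kappa\theta$ from $t_0$ on, and such that
$$\epsilon=|\chi(t_0)|+\sum_i\xi_i^-(t_0)$$
is small. On any interval $[t_0,t_1]$ where $\xi_n\ge\theta$, we have $w_n=0$. Applying (16) successively for $i=n-1,\dots,1$ bounds every $\int_{t_0}^{t_1}w_i$, and hence every $\int_{t_0}^{t_1}|\dot\xi_i|$, by $C\epsilon$. This $C$ is independent of $t_0$ and $t_1$. For $C\epsilon<\theta/2$, the variable $\xi_n$ never reaches $\theta$. So the bounds hold for all time and $\xi$ converges.

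In both cases $q_i$ converges, and Lemma 2 applies. ∎

*Proof of Remark 5.* Extend the solution by rest instead, so that $w_i=V_f$ and $\xi_i=y_i(0)-S_0\ge0$ for $t<0$. Relation (16) gives $\xi_i\ge0$ and $0\le w_i\le Gw_{i+1}$. Gronwall's inequality, applied to $\max_i(w_i-V_f)^+$, gives $w_i\le V_f$. The impulse response of $1/\bar D$ is nonnegative with integral one, so $v_i=\bar D^{-1}(V_f-w_i)\in[0,V_f]$. Since $x_{i+1}$ is nondecreasing,
$$y_i-S_0=(x_{i+1}-Gx_{i+1})+\bar D^{-1}\xi_i\ge0 .\qquad∎$$

## Appendix C: Proof of Theorem 2

**(i)** We have $v_i=Gv_{i+1}-\bar D^{-1}\dot\xi_i$. The impulse response of $\bar D^{-1}$ is bounded and integrable. By (13), the last term is therefore at most $C\Delta_i$ in every $\mathcal L_p$ norm. The negative times contribute at most $C(\Delta_i+|V_f-\bar v|)e^{-ct}$ to $G(v_{i+1}-\bar v)$. Young's inequality with $\|g\|_1=1$ gives the claim.

**(ii)** Put
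$$Y_i=\bar D(x_i-V_ft)-i\ell,\qquad b_i=x_i(0)-i\ell,\qquad \underline b_i(t)=\min_{0\le k\le t^+/h}b_{i+k}.$$
Newell's trajectory is $V_ft+i\ell+\underline b_i(t)$. We have
$$\dot Y_i=-w_i,\qquad Y_i=GY_{i+1}-\xi_i,\qquad |b_{i+1}-b_i|\le\Delta .$$
Moreover, $|Y_i-b_i|\le C\Delta$ for $t\le0$. Hence $Y_i\le b_i+C\Delta$ for all $t$.

*A random walk representation.* Fix $t\ge0$. Let $\tau_1,\tau_2,\dots$ be independent with density $g$. Put $T_k=t-\tau_1-\dots-\tau_k$ and $J=\min\{k:T_k<0\}$. Wald's first two identities and Lorden's bound $\mathbb E|T_J|\le\mathbb E\tau_1^2/h$ [20] give
$$\mathbb EJ\le C(1+t),\qquad \mathbb E|J-t/h|\le C\sqrt{1+t}.\tag{18}$$
For any stopping time $J'\le J$, optional stopping gives
$$Y_i(t)=\mathbb E\Big[Y_{i+J'}(T_{J'})-\sum_{k<J'}\xi_{i+k}(T_k)\Big].\tag{19}$$
It is justified because the stopped terms are dominated by a multiple of $1+J$.

Since $g$ has positive variance and $G$ is strictly proper, (2) implies $|G(j\omega)|^2\le(1+c\omega^2)^{-1}$. By Fourier inversion for $k\ge2$, and boundedness of $g$ for $k=1$, the density of $T_k$ is at most $C/\sqrt k$. Suppose that functions $\eta_l\ge0$ have $\mathcal L_1$ and supremum norms at most $C\Delta$ on $[0,\infty)$. Splitting the sum at $k=t/h$ and using (18) gives
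$$\mathbb E\sum_{k<J}\eta_{i+k}(T_k)\le C\Delta\sqrt{1+t}.\tag{20}$$

By (10) and (13), this applies to $\xi_l^-$, because $\kappa\xi_l^-\le|Ez_l|+|\dot\xi_l|$. It also applies to $(\dot\xi_l)^+$, which is at most $CU_l$ when $q_l=0$ and at most $\nu_l$ otherwise. The analogue of (19) for $w_i=Gw_{i+1}+\dot\xi_i$, stopped at $J$, now yields
$$0\le w_i(t)\le C\Delta\sqrt{1+t}.\tag{21}$$

*Upper bound.* For an integer $0\le k\le t/h$, take $J'=\min\{k,J\}$. By (18)–(20),
$$Y_i(t)\le b_{i+k}+\Delta\,\mathbb E(k-J)^++C\Delta\sqrt{1+t}\le b_{i+k}+C\Delta\sqrt{1+t}.$$

*Lower bound.* Let $\theta_l(T)$ be the measure of the set of times in $[0,T]$ at which $q_l=0$. For small $c$, multiply (12) by $e^{c\theta_l}$ and use (13). This gives
$$U_l(T)\le C\Delta e^{-c\theta_l(T)}.$$
Suppose that $0\le T\le t$ and $U_l(T)>\Delta/(1+t)$. Then $\theta_l(T)\le C\log(2+t)$. Since $w_l$ vanishes when $q_l>0$, (21) gives
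$$Y_l(T)\ge b_l-C\Delta\sqrt{1+t}\,\log(2+t).\tag{22}$$
This inequality also holds for $T<0$.

Let $J'$ be the first $k$ such that $T_k<0$ or $U_{i+k}(T_k)>\Delta/(1+t)$. The expected sum in (19) is at most $C\Delta\,\mathbb EJ/(1+t)\le C\Delta$. The terminal term obeys (22), and
$$b_{i+J'}\ge\underline b_i(t)-\Delta\big(1+(J-t/h)^+\big).$$
Together with (18) and the upper bound, this proves
$$|Y_i(t)-\underline b_i(t)|\le C\Delta\sqrt{1+t}\,\log(2+t).$$

Finally, $x_i-V_ft-i\ell=\bar D^{-1}Y_i$. The kernel of $\bar D^{-1}$ decays exponentially and has integral one, and $|\underline b_i(t)-\underline b_i(t')|\le\Delta(1+|t-t'|/h)$. The estimate therefore passes to $x_i$. ∎

## Appendix D: Proof of Theorem 3

Let $\underline V=\min_iV_i$ and $r_i=V_i-w_i-\underline V$. By (9), $\dot\xi_i=G_ir_{i+1}-r_i$. For a vehicle with the lowest set speed, $r_i^+=0$ on $[0,\infty)$.

Suppose that $r_{i+1}^+$ is integrable on $[0,\infty)$. Then $\nu_i=G_i(r_{i+1}^+)$ is nonnegative and integrable there, because the bounded past contributes an exponentially decaying term. When $q_i>0$ we have $w_i=0$, so $r_i\ge0$ and $\dot\xi_i\le\nu_i$. Lemma 1 shows that $\dot\xi_i$ and $z_i$ are integrable. Since $r_i^+\le\nu_i+|\dot\xi_i|$, the function $r_i^+$ is integrable as well.

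Start behind a slowest vehicle and repeat this argument once around the ring. Every $\xi_i$ then converges, and (10) and Lemma 2 give convergence to an equilibrium. Its speed $v$ satisfies
$$\min\{V_i-v,\ y_i-S_0-h_iv\}=0\quad\text{for all }i .$$
So $v\le\underline V$ and, by summation, $v\sum_ih_i\le P-n(L+S_0)$. If the first inequality is strict, the second is an equality. Hence $v=v^*$, and the statements about the gaps follow. ∎

## References

[1] M. Pooladsanj, K. Savla and P. A. Ioannou, "Vehicle following on a ring road under safety constraints: Role of connectivity and coordination," arXiv:2103.14142, 2021.

[2] P. A. Ioannou and C. C. Chien, "Autonomous intelligent cruise control," *IEEE Trans. Veh. Technol.*, vol. 42, 1993.

[3] J. Lunze, "Adaptive cruise control with guaranteed collision avoidance," *IEEE Trans. Intell. Transp. Syst.*, vol. 20, 2019.

[4] D. Liu, S. Baldi and S. Hirche, "Collision avoidance in longitudinal platooning: Graceful degradation and adaptive designs," *IEEE Control Syst. Lett.*, vol. 7, 2023.

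[5] I. Karafyllis, D. Theodosis and M. Papageorgiou, "Nonlinear adaptive cruise control of vehicular platoons," arXiv:2007.07054, 2020.

[6] D. Theodosis, A. Samii and N. Bekiaris-Liberis, "A nonlinear CTH-based adaptive cruise controller with safety and string stability guarantees," arXiv:2607.24228, 2026.

[7] M. Shang and S. Wang, "A unified dynamical modeling framework for cruise control and adaptive cruise control," arXiv:2608.23827, 2026.

[8] N. Farhi, "Speed caps and damping against stop-and-go waves on a ring road: A min-plus algebra approach," arXiv:2612.34432, 2026.

[9] M. Di Francesco and M. D. Rosini, "Rigorous derivation of nonlinear scalar conservation laws from follow-the-leader type models via many particle limit," arXiv:1404.7062, 2014.

[10] A. H. Glattfelder and W. Schaufelberger, *Control Systems with Input and Output Constraints*. Springer, 2003.

[11] R. Shorten, F. Wirth, O. Mason, K. Wulff and C. King, "Stability criteria for switched and hybrid systems," *SIAM Rev.*, vol. 49, 2007.

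[12] G. F. Newell, "A simplified car-following theory: A lower order model," *Transp. Res. B*, vol. 36, 2002.

[13] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[14] R. E. Fitts, "Two counterexamples to Aizerman's conjecture," *IEEE Trans. Autom. Control*, vol. 11, 1966.

[15] P. Seiler and J. Carrasco, "Construction of periodic counterexamples to the discrete-time Kalman conjecture," *IEEE Control Syst. Lett.*, vol. 5, 2021.

[16] C. F. Daganzo, "In traffic flow, cellular automata = kinematic waves," *Transp. Res. B*, vol. 40, 2006.

[17] J. Ploeg, N. van de Wouw and H. Nijmeijer, "$\mathcal L_p$ string stability of cascaded systems: Application to vehicle platooning," *IEEE Trans. Control Syst. Technol.*, vol. 22, 2014.

[18] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Syst. Control Lett.*, vol. 28, 1996.

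[19] B. D. O. Anderson and S. Vongpanitlerd, *Network Analysis and Synthesis*. Prentice-Hall, 1973.

[20] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, 1970.
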